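\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\mathcal}

\title{Optimal-Order Fault-Tolerant Consensus of First-Order Agents from Noisy Relative Measurements:\\ An Exact Graph Condition for Additive Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately first-order agents with additive faults can follow a leader when each agent measures only its own consensus error in white noise and exchanges no messages. Inputs are unconstrained, and the cost is the worst-case expected integral of the squared tracking error over a finite horizon. On every fixed directed graph rooted at the leader, a local fault-tolerant control (FTC) scheme that uses no graph information matches the best centralized controller with absolute measurements, up to multiplicative and additive constants that depend only on the graph. Both costs are governed by the metric entropy of the fault classes. Suppose instead that the graph switches without notice within a compact family, and that each local controller is designed without knowing the other agents' fault classes. Then the same guarantee is achievable if and only if the grounded Laplacians have a common diagonal Lyapunov function. Necessity holds against all nonlinear, randomized controllers and for every dwell time. The scheme also isolates sufficiently separated additive faults, and its cost bound extends to globally Lipschitz process faults and to actuator faults with a finite onset rate.
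\end{abstract}

\section{Introduction}

Vehicles in a formation often know where they are only relative to their neighbors, and only through noisy sensors. A fault then poses two difficulties. The tracking error has to grow before the fault can be told apart from noise. Moreover, an agent that sees a growing relative error does not know whether the fault is its own or a neighbor's. It is natural to ask how much tracking performance must be lost, how much a fault model saves, and whether local diagnosis and accommodation can do as well as a central unit.

\citet{K15} distributed the diagnosis-based FTC architecture of \citet{Z04} over an undirected network. Each agent runs a bank of estimators built from its own fault class, and its controller acts on the local consensus error. Bidirectional graphs with asymmetric weights and higher-order agents were treated later \citep{K18,K20}. The analysis in \citet{K15} uses exact absolute states, and it reaches the same conclusion, asymptotic consensus, before and after isolation. It therefore does not measure the benefit of diagnosis. Adaptive schemes for general directed graphs are available in deterministic settings (see, for instance, \citealp{I19,N26,S26}). For noisy consensus, convergence conditions and performance limits have been obtained for linear protocols (see, for instance, \citealp{LZ09,B12,C26}). For a single observer, the minimax causal estimation error in white noise is given by a channel capacity \citep{D70,NW14}, which is controlled by metric entropy \citep{HO97}. Finally, uncoupled learners can find or track equilibria of strongly monotone games \citep{DM18,J23}, where monotonicity serves as a sufficient condition. To our knowledge, none of this work determines the optimal cost of distributed FTC for a general fault class, or the networks on which local designs can attain it.

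This paper answers both questions for first-order agents with unconstrained inputs and arbitrary classes of additive faults. Call a design \emph{modular} if each agent uses only its own consensus error and its own fault class. Let the graph switch, without notice, within a family $\cl H$ of grounded Laplacians. The worst-case ratio between modular and centralized costs is governed by the number
\[
\gamma=\sup_{D\ \mathrm{diagonal}}\ \min_{H\in\cl H}\lambda_{\min}(DH+H^TD-D^2).
\]
For $M$ agents, and allowing an additive cost of one per agent, Theorem~\ref{thm:main} places this ratio between $c/(M\gamma)$ and $C(M+\log(1/\gamma))/\gamma$. The ratio is finite on every fixed rooted graph. Under switching it is finite exactly when a common diagonal Lyapunov function exists, and it is already infinite for five agents whose graph is at all times a spanning tree. This familiar sufficient condition is thus necessary for every modular design, including designs in which agents signal to each other through their motion. The upper bound also covers nonlinear process faults and actuator faults (Theorem~\ref{thm:upper} and Corollary~\ref{cor:param}), although optimality for every class is proved only in the additive case.

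The controller combines a bank of models with a continuous-time version of the Squint weights of \citet{KvE15} and a funnel feedback in the sense of \citet{IRS02}. The use of second-order regret bounds to obtain fast stochastic rates follows \citet{GSvE14}. The necessity proof adapts the Cauchy--Schwarz discrepancy argument of communication complexity \citep{BNS92}; see \citet{H19} for related limits on estimating correlations.

\section{Graph Theory Notation}

The followers are numbered $1,\dots,M$, and the leader is node $M+1$. The weight $k_{ij}\ge0$ is positive when follower $i$ senses node $j$. We take $k_{ii}=0$ and $\sum_{j=1}^{M+1}k_{ij}=1$. The \emph{grounded Laplacian} is $H=I-[k_{ij}]_{i,j\le M}$. The graph is \emph{rooted} if the leader has a directed path to every follower, in which case $H^{-1}$ exists and is entrywise nonnegative. Matrices of size $M$ act on stacked vectors through the Kronecker product with an identity matrix.

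We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|_t$ for the norm of $L^2[0,t]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,T]$. The letters $c$ and $C$ denote positive absolute constants.

For a nonempty compact family $\cl H$ of grounded Laplacians, define
\begin{equation}\label{eq:gamma}
\ell=\max_{H\in\cl H}|H|^2,\qquad
\gamma=\sup_{D}\min_{H\in\cl H}\lambda_{\min}(DH+H^TD-D^2),
\end{equation}
where $D=\mathrm{diag}(d_1,\dots,d_M)$ ranges over all real diagonal matrices. Since $1\le|H|\le1+\sqrt M$, we have $1\le\ell\le4M$. The family has a \emph{common diagonal Lyapunov function} if some diagonal $D\succ0$ satisfies $DH+H^TD\succ0$ for all $H\in\cl H$.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item[(i)] We have $0\le\gamma\le1$, and $\gamma>0$ if and only if $\cl H$ has a common diagonal Lyapunov function. In that case the supremum is attained, with $\gamma/2\le d_i\le2$.
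\item[(ii)] There is a finitely valued random pair $(H,v)\in\cl H\times\R^M$ with $|v|=1$ such that
\begin{equation}\label{eq:dual}
\sum_{i:\,\alpha_i>0}\zeta_i^2/\alpha_i=\gamma,\qquad\text{where }\alpha_i=\E v_i^2,\quad\zeta_i=\E[v_i(Hv)_i].
\end{equation}
\item[(iii)] If $\cl H=\{H\}$ and the graph is rooted, then $\gamma=|H^{-1}|^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The choice $D=0$ gives $\gamma\ge0$. If some $D$ gives a value $g>0$, the diagonal entries yield $2d_i-d_i^2\ge g$. Hence $g\le1$, $g/2\le d_i\le2$, and $DH+H^TD\succ0$. Attainment follows by compactness. Conversely, a small multiple of a common diagonal Lyapunov matrix gives a positive value.

(ii) The vectors $(\alpha,\zeta)$ produced by such random pairs form the convex hull $\cl K$ of a compact subset of $\R^{2M}$. By the minimax theorem,
\[
\gamma=\sup_d\min_{\cl K}\sum_i(2d_i\zeta_i-d_i^2\alpha_i)=\min_{\cl K}\sup_d\sum_i(2d_i\zeta_i-d_i^2\alpha_i).
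\]
Since $\alpha_i=0$ forces $\zeta_i=0$, the last supremum is the sum in \eqref{eq:dual}.

(iii) The identity $DH+H^TD-D^2=H^TH-(H-D)^T(H-D)$ gives $\gamma\le|H^{-1}|^{-2}$. For the pair in (ii), let $y_i=\sqrt{\alpha_i}$. By Cauchy--Schwarz, $\zeta_i\ge y_i(Hy)_i$. Also $(Hy)_i\le0$ when $y_i=0$. Thus the positive part satisfies $|(Hy)_+|^2\le\gamma$. Since $0\le y\le H^{-1}(Hy)_+$ entrywise and $|y|=1$, we get $1\le|H^{-1}|^2\gamma$.
\end{proof}

\section{Problem Formulation}

We start from the agent model of \citet{K15},
\begin{equation}\label{eq:agent}
\dot x_i=\phi_i(x_i)+u_i+\eta_i(x_i,t)+\beta_i(t-T_i)f_i(x_i,u_i),\qquad x_i,u_i\in\R^n.
\end{equation}
Here $\phi_i$ is the nominal drift, $\eta_i$ is a modeling error, and $\beta_i$ is the time profile of a fault that begins at time $T_i$. The fault is a process fault $f_i(x_i)$ or a loss of effectiveness $\mathrm{diag}(\theta_i)u_i$. If $x^r$ is the leader's trajectory, the tracking error $z_i=x_i-x^r$ satisfies an equation of the form
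\begin{equation}\label{eq:error}
\dot z_i=a_i(t,z_i)+B_i(t)u_i,\qquad0\le t\le T.
\end{equation}
We call $(z_i(0),a_i,B_i)$ the \emph{scenario} of agent $i$. The agent knows only a set $\cl F_i$ of possible scenarios, its \emph{fault class}. Uncertainty about the initial state, the modeling error and the leader is included in $\cl F_i$.

The only measurement of agent $i$ is
\begin{equation}\label{eq:meas}
dY_i=\sum_{j=1}^{M+1}k_{ij}(t)(x_i-x_j)\,dt+dW_i,\qquad\text{that is,}\qquad dY=H(t)z\,dt+dW,
\end{equation}
where $x_{M+1}=x^r$ and the $W_i$ are independent standard Brownian motions in $\R^n$. Any other common noise intensity reduces to this one by a change of units. The following assumptions are in force throughout.

\begin{assumption}\label{as:model}
In every scenario, $a_i$ is measurable in $t$ and globally Lipschitz in $z_i$ uniformly in $t$, and $a_i(\cdot,0)$ is bounded. The matrix $B_i$ is diagonal and Lipschitz on $[0,T]$, with diagonal entries in $(0,1]$.
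\end{assumption}

\begin{assumption}\label{as:graph}
The signal $H(\cdot)$ is deterministic and measurable, with values in $\cl H$. The local controllers are not told its current value.
\end{assumption}

Assumption~\ref{as:model} allows abrupt process faults, while an actuator fault must develop at a finite rate. Assumption~\ref{as:graph} includes fixed graphs.

A \emph{controller} is a measurable causal function of the measurements it receives and of a random seed, which is independent of the noise and may be shared by all agents. Our lower bounds apply to every weak solution of the closed loop. The cost is
\[
J=\sup\ \E\|z\|^2,
\]
where the supremum is over all scenarios in $\cl F_1\times\dots\times\cl F_M$ and all signals $H(\cdot)$. We compare two architectures.
\begin{enumerate}
\item A \emph{modular design} assigns to each $i$, $T$ and $\cl F_i$ a controller that computes $u_i$ from $Y_i$. The design may depend on $\cl H$, but the controller of agent $i$ may not depend on $\cl F_j$ for $j\ne i$.
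\item The \emph{centralized benchmark} $J^*$ is the infimum of $J$ over controllers that know all classes, set all inputs, and measure every tracking error directly. This is \eqref{eq:meas} with $H\equiv I$.
\end{enumerate}

A scenario is \emph{additive} if $B_i=I$ and $a_i$ does not depend on $z_i$. Then
\[
z_i=m_i+U_i,\qquad U_i(t)=\int_0^tu_i,\qquad m_i(t)=z_i(0)+\int_0^ta_i,
\]
and we identify the scenario with its \emph{signature} $m_i$. For a class of additive scenarios, let $\cl N_i(\delta)$ be the least number of closed $L^2$ balls of radius $\delta$, centered in $\cl F_i$, that cover $\cl F_i$. The \emph{complexity} of the class is
\begin{equation}\label{eq:complexity}
\cl C_i=\inf_{\delta\ge0}\{\delta^2+\log\cl N_i(\delta)\}.
\end{equation}
Our objective is to determine the \emph{price of modularity}
\[
\Pi(\cl H)=\inf_{\text{modular designs}}\ \sup\ \frac{J}{M+J^*},
\]
where the supremum is over all horizons and all additive classes of finite complexity.

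\section{Fault-Tolerant Controller Design}

This section constructs the local controller and bounds the cost of the network. We omit the agent index when no confusion can arise. The agent selects $N$ scenarios $(z_0^s,a^s,B^s)$ and drives a model of each with its actual input:
\begin{equation}\label{eq:bank}
\dot z^s=a^s(t,z^s)+B^s(t)u,\qquad z^s(0)=z^s_0,\qquad s=1,\dots,N.
\end{equation}
Each model carries two scalar statistics $R_s$ and $V_s$, both initially zero. Following \citet{KvE15}, its weight is derived from a potential:
\[
\Phi(R,V)=\int_0^1e^{\epsilon R-\epsilon^2V/2}\,d\epsilon,\qquad w_s=\partial_R\Phi(R_s,V_s)>0.
\]
The controller is
\begin{gather}
\xi=\Big(\sum_sw_sB^s\Big)^{-1}\sum_sw_sz^s,\qquad\psi^s=z^s-B^s\xi,\label{eq:xi}\\
dR_s=(\psi^s)^TdY_i,\qquad dV_s=|\psi^s|^2dt,\label{eq:RV}\\
u_p=-\frac{\xi_p}{(1-\xi_p^2/\bar\xi(t)^2)^2},\qquad p=1,\dots,n.\label{eq:u}
\end{gather}
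Here $\bar\xi$ is any positive $C^1$ function with $\bar\xi(0)>|\xi(0)|$ and $n\int_0^T\bar\xi^2\le1$. One choice is $\bar\xi(t)=\xi_0e^{-n\xi_0^2t/2}$ with $\xi_0=1+|\xi(0)|$. Nothing in \eqref{eq:bank}--\eqref{eq:u} depends on the graph, the number of agents, or their fault classes. The funnel acts on the internal signal $\xi$, which the agent knows exactly.

Two lemmas precede the performance bound.

\begin{lemma}\label{lem:wellposed}
The closed loop \eqref{eq:error}, \eqref{eq:meas}, \eqref{eq:bank}--\eqref{eq:u} has a unique strong solution on $[0,T]$. Almost surely, every agent has a continuous input and satisfies $\|\xi\|\le1$.
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz in the state on the open set where all $|\xi_p|<\bar\xi$. Hence a unique maximal solution exists. In this proof, bounded means bounded by a deterministic constant on the maximal interval.

Put $U=\int_0^tu$ and $\mu^s=(B^s)^{-1}z^s-U$. Then
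\[
\dot\mu^s=(B^s)^{-1}a^s(t,z^s)-(B^s)^{-2}\dot B^sz^s,\qquad z^s=B^s(\mu^s+U),
\]
so $|\dot\mu^s|\le K(1+|\mu^s|+|U|)$ for a constant $K$. Moreover,
\[
\xi_p=U_p+\sum_s\lambda_{sp}\mu_p^s,\qquad\lambda_{sp}=\frac{w_sB^s_{pp}}{\sum_{s'}w_{s'}B^{s'}_{pp}}.
\]
Since $\dot U_p$ has the sign of $-\xi_p$, we have $|U_p(t)|\le\max_s\sup_{t'\le t}|\mu^s(t')|$. Gronwall's inequality now bounds $\mu^s$, $U$, $z^s$ and $\psi^s$. The same substitution in \eqref{eq:error} bounds $z_i$. Hence the drift of $Y$ is bounded, and $R_s,V_s$ cannot explode.

The first and second derivatives of $\log\partial_R\Phi$ are means and covariances of $(\epsilon,-\epsilon^2/2)$ under a probability measure on $[0,1]$, so they are bounded. By It\^o's formula, $\lambda_{sp}$ has bounded drift and diffusion coefficients. Therefore $y=\xi_p/\bar\xi$ satisfies
\[
dy=\big[-y(1-y^2)^{-2}+b_1\big]dt+b_2^TdW_i
\]
with $b_1,b_2$ bounded. The drift of $-\log(1-y^2)$ is at most $-2y^2(1-y^2)^{-3}+K'(1-y^2)^{-2}$, which is bounded above on $(-1,1)$. Sum these nonnegative functions over all agents and components, and stop when the sum reaches a level $g$. Optional stopping shows that this happens by time $T$ with probability $O(1/g)$. Thus the boundary is almost surely not reached, and $\|\xi\|^2\le n\int_0^T\bar\xi^2\le1$.
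\end{proof}

\begin{lemma}\label{lem:regret}
Almost surely, for every model $s$, every $t\le T$ and every $\epsilon\in(0,1]$,
\[
R_s(t)\le\epsilon V_s(t)+\frac2\epsilon\log\frac{2N}\epsilon.
\]
\end{lemma}

\begin{proof}
We have $\partial_V\Phi+\frac12\partial_R^2\Phi=0$, and \eqref{eq:xi} gives $\sum_sw_s\psi^s=0$. By It\^o's formula,
\[
d\sum_s\Phi(R_s,V_s)=\Big(\sum_sw_s\psi^s\Big)^TdY_i=0.
\]
The sum therefore equals $N$ at all times. The claim is trivial if $R_s<0$. Otherwise, restricting the integral in $\Phi$ to $[\epsilon/2,\epsilon]$ gives $N\ge(\epsilon/2)\exp(\epsilon R_s/2-\epsilon^2V_s/2)$. Take logarithms.
\end{proof}

Lemma~\ref{lem:regret} holds whatever the neighbors do, and for all $\epsilon$ at once. The analysis may therefore choose $\epsilon$ from the graph, even though the agent does not know the graph.

\begin{theorem}\label{thm:upper}
Let $\gamma>0$, and let agent $i$ use \eqref{eq:bank}--\eqref{eq:u} with $N_i$ models. Suppose that each bank contains a model $s_i$ such that, whenever one continuous input drives both that model and the true agent,
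\begin{equation}\label{eq:match}
\|z_i^{s_i}-z_i\|\le\delta_i+\varepsilon_0\|z_i\|,\qquad\text{where }\delta_i\ge0,\quad0\le\varepsilon_0\le\sqrt{\gamma/(24\ell)}.
\end{equation}
Put $\Theta=\sum_i\big[128\log(32N_i/\gamma)+24\ell(1+\delta_i)^2\big]$. Then, for every signal $H(\cdot)$ and every $\tau\ge0$,
\[
\Pr\big\{\gamma\|z\|^2>\Theta+32\tau\big\}\le e^{-\tau},\qquad\E\|z\|^2\le\frac{\Theta+32}\gamma.
\]
\end{theorem}

\begin{proof}
Let $D$ attain \eqref{eq:gamma}. Stack the signals $\psi_i^{s_i}$ into $\psi$, and let $\Delta=z-\psi$. Since $\Delta_i=z_i-z_i^{s_i}+B_i^{s_i}\xi_i$, Lemma~\ref{lem:wellposed} and \eqref{eq:match} give
\begin{equation}\label{eq:Delta}
\|\Delta\|^2\le2\sum_i(1+\delta_i)^2+2\varepsilon_0^2\|z\|^2.
\end{equation}
Apply Lemma~\ref{lem:regret} to model $s_i$ of agent $i$ with $\epsilon=d_i/8\in[\gamma/16,1/4]$. Multiplying by $d_i$ and summing, we obtain
\begin{equation}\label{eq:sum}
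\langle D\psi,H\psi\rangle+\langle D\psi,H\Delta\rangle+\cl M\le\tfrac18\|D\psi\|^2+16\sum_i\log\frac{32N_i}\gamma,
\end{equation}
where $\cl M=\int_0^T(D\psi)^TdW$. By \eqref{eq:gamma} and Young's inequality,
\[
\langle D\psi,H\psi\rangle\ge\tfrac12\|D\psi\|^2+\tfrac\gamma2\|\psi\|^2,\qquad
\langle D\psi,H\Delta\rangle\ge-\tfrac14\|D\psi\|^2-\ell\|\Delta\|^2.
\]
The variable $\exp(-\cl M/4-\|D\psi\|^2/32)$ has mean at most one. Hence, with probability at least $1-e^{-\tau}$,
\[
\cl M\ge-\tfrac18\|D\psi\|^2-4\tau.
\]
On this event the terms in $\|D\psi\|^2$ cancel from \eqref{eq:sum}, leaving
\[
\tfrac\gamma2\|\psi\|^2\le\Xi+\ell\|\Delta\|^2,\qquad\Xi=16\sum_i\log(32N_i/\gamma)+4\tau.
\]
Using $\gamma\le1\le\ell$, \eqref{eq:Delta} and $12\ell\varepsilon_0^2\le\gamma/2$, we conclude that
\[
\gamma\|z\|^2\le2\gamma\|\psi\|^2+2\gamma\|\Delta\|^2\le4\Xi+6\ell\|\Delta\|^2\le4\Xi+12\ell\sum_i(1+\delta_i)^2+\tfrac\gamma2\|z\|^2.
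\]
This is the tail bound. Integrating it over $\tau$ bounds the mean.
\end{proof}

\begin{remark}\label{rem:net}
For additive scenarios, $z_i^s-z_i=m_i^s-m_i$ for every input. Any $\delta_i$-net of $\cl F_i$ therefore satisfies \eqref{eq:match} with $\varepsilon_0=0$. Any number of agents may be faulty, at different times, and the bound includes the interval between the occurrence of a fault and its detection.
\end{remark}

\section{Distributed Fault Diagnosis}

The same bank decides whether the agent itself is faulty. Let each class be additive and partitioned into types, one of which is ``healthy''. Let the bank be a $\delta_i$-net contained in $\cl F_i$. Denote by $\mathrm{sep}_i(t)$ the distance in $L^2[0,t]$ from the true signature to the signatures of all other types.

\medskip\noindent\textit{Decision scheme:} At time $t$, agent $i$ reports the type of a model $\hat s$ that minimizes $\|z_i^s\|_t$.

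\begin{theorem}\label{thm:isolation}
In this setting, let $\gamma>0$ and $\tau\ge0$. With probability at least $1-e^{-\tau}$, the report is correct simultaneously for all agents $i$ and all times $t\le T$ at which
\[
\mathrm{sep}_i(t)>\delta_i+2\sqrt{(\Theta+32\tau)/\gamma}.
\]
\end{theorem}

\begin{proof}
Since $m_i^{\hat s}-m_i=z_i^{\hat s}-z_i$, the choice of $\hat s$ gives
\[
\|m_i^{\hat s}-m_i\|_t\le\|z_i^{s_i}\|_t+\|z_i\|_t\le\delta_i+2\|z\|.
\]
On the event provided by Theorem~\ref{thm:upper}, this is less than $\mathrm{sep}_i(t)$.
\end{proof}

In particular, once this separation is reached, a healthy agent is unlikely to blame itself for a neighbor's fault, although both enter the same measurement.

\section{Limits of Fault-Tolerant Control}

We now prove two lower bounds for additive faults. The first comes from the fault classes and holds for every controller. The second comes from the network and holds for every modular design. In both, the leader may be taken to be at rest.

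\subsection{The Limit Imposed by the Fault Classes}

The following result adapts the classical arguments of \citet{D70} and \citet{HO97}.

\begin{theorem}\label{thm:entropy}
Let the classes be additive, with finite complexities. Every controller, even one that receives all of $Y$ and knows all classes and the signal $H(\cdot)$, satisfies
\[
J\ge\frac1\ell\sum_i\Big(\frac29\,\cl C_i-5\Big).
\]
\end{theorem}

\begin{proof}
Let $\delta_i^2=8\cl C_i/9$. By \eqref{eq:complexity}, $\log\cl N_i(\delta_i)\ge\cl C_i/9=\delta_i^2/8$. Greedy selection therefore finds $N_i=\lfloor e^{\delta_i^2/8}\rfloor$ signatures in $\cl F_i$ at mutual distances at least $\delta_i$. Draw the $m_i$ independently and uniformly from these sets.

Since $HH^T\preceq\ell I$, on an enlarged probability space we can write
\[
dW=\ell^{-1/2}H\,dW'+(I-HH^T/\ell)^{1/2}dW''
\]
with independent standard Brownian motions $W',W''$. Let $dZ=\sqrt\ell\,z\,dt+dW'$. Given $m$ and the seed, Girsanov's theorem bounds the relative entropy of $(Z,W'')$ with respect to Wiener measure by half the expected energy of the drift. Hence the mutual information between $m$ and $(Z,W'',\text{seed})$ is at most $\ell J/2$.

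These data determine $Y$, hence $U$, and hence $\bar Z=Z-\sqrt\ell\int U=\sqrt\ell\int m+W'$. The pairs $(m_i,\bar Z_i)$ are independent, so $\ell J/2\ge\sum_iI(m_i;\bar Z_i)$.

Fix $i$, let $L_s$ be the likelihood of $\bar Z_i$ under the $s$th signature, and let $s$ be the true index. Given $s$, the mean of $\sqrt{L_{s'}/L_s}$ is $\exp(-\ell\|m^s-m^{s'}\|^2/8)$, which is at most $1/N_i$ for $s'\ne s$. Jensen's inequality and subadditivity of the square root give
\[
I(m_i;\bar Z_i)=-2\,\E\log\Big(\frac1{N_i}\sum_{s'}\frac{L_{s'}}{L_s}\Big)^{1/2}\ge-2\log\frac2{\sqrt{N_i}}\ge\frac{\cl C_i}9-\log8.
\]
Finally, $2\log8<5$.
\end{proof}

\subsection{The Limit Imposed by the Network}

We construct faults that are large, but whose effect on each measurement nearly averages out given what the measuring agent knows. We then show that the agents cannot pool their knowledge through their motion at bounded cost.

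\begin{lemma}\label{lem:pair}
For every $\gamma'>\gamma$ there is a finitely valued random pair $(H,v)\in\cl H\times\R^M$ such that
\[
\E|v|^2=1,\qquad\sum_i\E\Big[\big(\E[(Hv)_i\mid v_i]\big)^2\Big]<\gamma'.
\]
\end{lemma}

\begin{proof}
Take the pair of Lemma~\ref{lem:gamma}(ii) and round every nonzero entry of the vector to a signed integer power of a number $b>1$. Call the result $(H,v^0)$, with moments $\alpha_i,\zeta_i$. For $b$ close to one, $\sum_{\alpha_i>0}\zeta_i^2/\alpha_i<\gamma'\sum_i\alpha_i$.

Let $\sigma$ be independent of this pair and take each value $\pm b^j$, $j=1,\dots,k$, with probability $c_kb^{-2j}$, where $c_k$ normalizes. Put $v=\sigma v^0$, so that $\E|v|^2=2kc_k\sum_i\alpha_i$. If $y$ is a signed power of $b$ and $v_i^0\ne0$, then
\[
\Pr\{v_i=y\mid H,v^0\}=c_k\frac{(v_i^0)^2}{y^2}\,\mathbf 1\{b\le|y/v_i^0|\le b^k\},
\]
and on this event $(Hv)_i=y(Hv^0)_i/v_i^0$.

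Call an attained nonzero value $y$ of $v_i$ \emph{interior} if the indicator equals one for every possible $v_i^0\ne0$. An interior value has probability $c_k\alpha_i/y^2$, and $\E[(Hv)_i\mid v_i=y]=y\zeta_i/\alpha_i$. It thus contributes $c_k\zeta_i^2/\alpha_i$ to the sum in the lemma, and there are at most $2k$ interior values. The number of other attained nonzero values is bounded independently of $k$, and each contributes $O(c_k)$. The value $y=0$ contributes nothing, because $\sigma$ is symmetric. The sum is therefore at most
\[
2kc_k\sum_{\alpha_i>0}\zeta_i^2/\alpha_i+O(c_k).
\]
For large $k$ this is less than $\gamma'\E|v|^2$. Rescale $v$.
\end{proof}

Fix a modular design, a number $\gamma'>\gamma$ and a dwell time $h>0$. Put $A=1/\gamma'$ and $A_0=A/16$. Let $\chi$ be smooth and supported in $(0,h)$, with $\int\chi^2=1$. Let $\omega=(H^l,v^l)_{l\le\nu}$ consist of $\nu$ independent copies of the pair in Lemma~\ref{lem:pair}, and take $T=\nu h$. On the $l$th interval of length $h$, set $\chi_l(t)=\sqrt{A/\nu}\,\chi(t-(l-1)h)$ and
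\[
H(t)=H^l,\qquad m_i(t)=\chi_l(t)v_i^l,\qquad\bar e_i(t)=\chi_l(t)\,\E[(H^lv^l)_i\mid v_i^l].
\]
If $n>1$, these signals lie along the first coordinate axis. The norms $\|m\|$ and $\|\bar e\|$ are bounded uniformly in $\omega$ and $\nu$. Moreover,
\begin{equation}\label{eq:energies}
\E\|\bar e\|^2<1,\qquad\|m\|^2\to A\ \text{ in probability as }\nu\to\infty.
\end{equation}

Give agent $i$ the class $\cl F_i=\{0,m_i\}$. After conditioning on the seed, $U_i$ is a function of $m_i$ and the past of $Y_i$. Define
\[
\bar U_i(t)=U_i(t)\mathbf 1\{\|U_i\|_t^2<A_0\},\qquad F_i=(1-\|U_i\|^2/A_0)_+,\qquad F=\prod_iF_i.
\]
Then $\|\bar U_i\|^2\le A_0$, and $F$ vanishes if any signal is truncated. For a square-integrable signal $g$ determined by $\omega$, let $P_g$ be the law of $(\omega,Y)$ when
\[
dY=(g+H\bar U)\,dt+dW,
\]
and let $\E_g$ denote its expectation. The drift has bounded energy, so by Girsanov's theorem this law exists and is unique. The same uniqueness holds up to the first truncation. Hence the mean of $F$ in the actual closed loop is $\E_0F$ when all agents are healthy and $\E_{Hm}F$ when all are faulty.

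\begin{lemma}\label{lem:nopool}
We have $|\E_{Hm}F-\E_{\bar e}F|\le K\nu^{-1/4}$, where $K$ does not depend on $\nu$, the controllers or the seed.
\end{lemma}

\begin{proof}
We pass from $\bar e$ to $Hm$ one agent at a time. It suffices to compare two consecutive signals $g$ and $g'$, which differ by $\rho=(Hm)_i-\bar e_i$ in block $i$ only.

\emph{Splitting the noise.} Let $p(t)$ be column $i$ of $H(t)$ without its diagonal entry, so $|p|^2\le M-1$. Put
\[
\kappa=(4M)^{-1/2},\qquad\kappa'=(1-2\kappa^2)^{1/2},\qquad Q=(I-2\kappa^2pp^T)^{1/2}\succeq I/\sqrt2.
\]
Take standard Brownian motions $S,S_1,S_2$ in $\R^n$ and $S_3$ in $\R^{n(M-1)}$, independent of each other and of $\omega$. With $-i$ denoting all blocks other than $i$, define
\[
Y_i=\kappa(S_1+S_2)+\kappa'S,\qquad dY_{-i}=\kappa p\,(dS_1-dS_2)+Q\,dS_3.
\]
Each of the two parts has identity covariance, and their cross-covariance is $\kappa^2p-\kappa^2p=0$. Given $\omega$, the process $Y$ is thus a standard Brownian motion. Evaluate all controllers on this $Y$.

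\emph{Factoring the likelihood.} Let $\hat g=g+\sum_{j\ne i}H_{\cdot j}\bar U_j$, where $H_{\cdot j}$ is column $j$. Let $Z_1$ be the Girsanov density that gives $S_1$ the drift $\bar U_i/\kappa$. Let $Z_2$ be the density that gives $S_2$ the drift $\hat g_i/\kappa$ and $S_3$ the drift $Q^{-1}(\hat g_{-i}+p\hat g_i)$. Under $Z_1Z_2$, the drift of $Y_i$ is $\bar U_i+\hat g_i$ and that of $Y_{-i}$ is $p\bar U_i+\hat g_{-i}$. Since $H_{ii}=1$, the pair $(\omega,Y)$ then has law $P_g$. Multiplying further by
\[
L=\exp\Big(\frac1{\kappa'}\int_0^T\rho^TdS-\frac{\|\rho\|^2}{2\kappa'^2}\Big)
\]
produces $P_{g'}$. Therefore
\[
\E_{g'}F-\E_gF=\E[(L-1)X_1X_2],\qquad X_1=Z_1F_i,\quad X_2=Z_2\prod_{j\ne i}F_j.
\]
By modularity, $X_1$ is a function of $\cl T=(m_i,S,S_1,S_2)$. The factor $X_2$ is a function of $(\omega,S_1,S_2,S_3)$ and does not involve $S$. All the drifts have energy bounded uniformly in $\nu$ and in the controllers, so $\E X_1^2$ and $\E X_2^4$ are uniformly bounded.

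\emph{Averaging over $S$.} Take a copy $(\tilde\omega,\tilde S_3)$ of $(\omega,S_3)$ that is conditionally independent of it given $\cl T$, and mark the resulting variables with a tilde. The conditional law of the copy depends only on $m_i$, so $S$ is independent of $(\omega,\tilde\omega,S_1,S_2,S_3,\tilde S_3)$. Applying Cauchy--Schwarz and then integrating over $S$,
\begin{align*}
\big|\E[(L-1)X_1X_2]\big|^2
&\le\E X_1^2\cdot\E\Big[\big(\E[(L-1)X_2\mid\cl T]\big)^2\Big]\\
&=\E X_1^2\cdot\E\big[X_2\tilde X_2(L-1)(\tilde L-1)\big]\\
&=\E X_1^2\cdot\E\big[X_2\tilde X_2\big(e^{\langle\rho,\tilde\rho\rangle/\kappa'^2}-1\big)\big]\\
&\le\E X_1^2\,(\E X_2^4)^{1/2}\Big(\E\big(e^{\langle\rho,\tilde\rho\rangle/\kappa'^2}-1\big)^2\Big)^{1/2}.
\end{align*}
Now $\langle\rho,\tilde\rho\rangle=(A/\nu)\sum_l\rho^l\tilde\rho^l$, where $\rho^l=(H^lv^l)_i-\E[(H^lv^l)_i\mid v_i^l]$. Given $m_i$, the variables $\rho^l,\tilde\rho^l$ are independent, bounded and centered. Thus $\langle\rho,\tilde\rho\rangle$ is uniformly bounded and has second moment $O(1/\nu)$. The last line is $O(\nu^{-1/2})$.
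\end{proof}

These lemmas give the following impossibility result.

\begin{theorem}\label{thm:modular}
For every modular design, every $\gamma'>\gamma$ and every $h>0$, there are a horizon $T$, classes $\cl F_i=\{0,m_i\}$ with smooth signatures, and a signal $H(\cdot)$ with dwell time at least $h$, such that
\[
\E\|z\|^2\ge\frac1{70\gamma'}
\]
either when all agents are healthy or when all agents are faulty.
\end{theorem}

\begin{proof}
Let $J_\nu$ be the largest expected cost over the finitely many values of $\omega$ and the two cases. Expectations now include the seed. We have
\[
1-\|U\|^2/A_0\le F\le e^{-\|U\|^2/A_0}.
\]
In the healthy case $z=U$, so $\E_0F\ge1-J_\nu/A_0$. In the faulty case $z=m+U$. If $\|m\|^2\ge9A_0$ and $\|z\|^2\le A_0$, then $\|U\|^2\ge4A_0$. By \eqref{eq:energies} and Markov's inequality,
\[
\E_{Hm}F\le e^{-4}+J_\nu/A_0+o(1).
\]
On the other hand, the relative entropy of $P_{\bar e}$ with respect to $P_0$ is $\frac12\E\|\bar e\|^2<\frac12$. Pinsker's inequality gives $|\E_{\bar e}F-\E_0F|\le\frac12$. Together with Lemma~\ref{lem:nopool}, this yields
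\[
2J_\nu/A_0\ge\tfrac12-e^{-4}-o(1).
\]
Since $(\frac12-e^{-4})/32>1/70$, we have $J_\nu\ge A/70$ for large $\nu$.
\end{proof}

\subsection{The Optimal Cost and the Price of Modularity}

The upper and lower bounds combine into the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:graph} hold.
\begin{enumerate}
\item If $\gamma>0$, then for every horizon and all additive classes of finite complexity,
\[
\frac1\ell\sum_i\Big(\frac29\,\cl C_i-5\Big)\ \le\ J\ \le\ C\,\frac{\ell+\log(1/\gamma)}\gamma\sum_i(1+\cl C_i).
\]
The left inequality holds for every controller. The right inequality holds for one modular design, which depends on neither $\cl H$ nor $M$.
\item The price $\Pi(\cl H)$ is finite if and only if $\cl H$ has a common diagonal Lyapunov function. In that case
\[
\frac c{M\gamma}\ \le\ \Pi(\cl H)\ \le\ C\,\frac{\ell+\log(1/\gamma)}\gamma.
\]
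The condition holds for every fixed rooted graph, with $1/\gamma=|H^{-1}|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let agent $i$ use a $\delta_i$-net of $\cl F_i$ with $\delta_i^2+\log N_i\le\cl C_i+1$. Part 1 follows from Theorem~\ref{thm:upper}, Remark~\ref{rem:net} and Theorem~\ref{thm:entropy}. Applied to the family $\{I\}$, for which $\gamma=\ell=1$, part 1 gives
\[
c\sum_i(1+\cl C_i)\le M+J^*\le C\sum_i(1+\cl C_i).
\]
This proves the upper bound on $\Pi$. The classes of Theorem~\ref{thm:modular} have $\cl C_i\le\log2$, so $M+J^*\le CM$ for them. Hence $\Pi\ge c/(M\gamma')$ for every $\gamma'>\gamma$. This proves the lower bound, and shows that $\Pi=\infty$ when $\gamma=0$. Lemma~\ref{lem:gamma} gives the remaining statements.
\end{proof}

\section{Examples}

\subsection{Process and Actuator Faults}

Consider \eqref{eq:agent} with $\eta_i=0$, with $\phi_i$ known and globally Lipschitz, and with $x_i(0)$ in a known bounded set. Let $x^r$ be a linear combination of $q$ known Lipschitz functions on $[0,\infty)$, with unknown coefficients in a known bounded set. Each agent is healthy or suffers one of the following faults at an unknown time $T_i\in[0,T]$.
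\begin{enumerate}
\item An abrupt process fault $f_i=G_i^k(x_i)\theta_i$ of one of $r\ge1$ types. The matrix $G_i^k$ is known and globally Lipschitz, and $\theta_i$ lies in a known bounded subset of $\R^q$.
\item An actuator fault $B_i(t)=I+\min\{1,\bar\alpha(t-T_i)_+\}\mathrm{diag}(\theta_i)$. Here $\theta_i\in[\bar\theta,0]^n$, and $\bar\theta\in(-1,0)$ and $\bar\alpha>0$ are known.
\end{enumerate}
Let $\Lambda\ge0$ be such that $(x-y)^T(\varphi(x)-\varphi(y))\le\Lambda|x-y|^2$ for $\varphi=\phi_i$ and for every possible $\varphi=\phi_i+G_i^k\theta_i$.

\begin{corollary}\label{cor:param}
There are banks, independent of $\cl H$, such that whenever $\gamma>0$ and $T$ is sufficiently large,
\[
J\le\frac{CM}\gamma\Big[\ell+\log\frac r\gamma+(q+n)(\log T+\Lambda T)\Big].
\]
In particular, $J=O(\log T)$ if $\Lambda=0$.
\end{corollary}

\begin{proof}
Let $T\ge1$, and let $K$ denote constants independent of $T$ and of the mesh $\vartheta\le1$. Take two scenarios of the same type whose initial states, leader coefficients, fault magnitudes and fault times differ by at most $\vartheta$. Drive both with the same input, and mark the second with a prime. With $Q=B'B^{-1}$ and $y=z'-Qz$, the input cancels:
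\[
\dot y=a'(t,y+Qz)-Qa(t,z)-\dot Qz.
\]
We have $|Q-I|\le K\vartheta$ and $|y(0)|\le K\vartheta$. Since $|x^r|\le KT$,
\[
|a'(t,Qz)-Qa(t,z)-\dot Qz|\le\pi(t)(1+|z|),
\]
where $\pi\le KT$ between the two onset times and between the two ends of the ramps, and $\pi\le KT\vartheta$ elsewhere. Thus $\|\pi\|\le KT^{3/2}\sqrt\vartheta$. From $\frac d{dt}|y|\le\Lambda|y|+\pi(1+|z|)$ and Cauchy--Schwarz,
\[
\|z'-z\|\le\sqrt T\sup_t|y|+K\vartheta\|z\|\le KT^{5/2}e^{\Lambda T}\sqrt\vartheta\,(1+\|z\|).
\]
For each type, take a $\vartheta$-net within its parameter set, with $\vartheta=T^{-8}e^{-2\Lambda T}$. For large $T$, condition \eqref{eq:match} holds with $\delta_i=\varepsilon_0=1/T$, and $N_i\le(r+2)(K/\vartheta)^{2(q+n)+1}$. Apply Theorem~\ref{thm:upper}.
\end{proof}

The agents achieve this bound without measuring $x_i$, and hence without being able to evaluate $\phi_i(x_i)$ or the regressors $G_i^k(x_i)$.

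\subsection{The Value of a Fault Model}

Take $n=1$ and a fixed rooted graph, and let $T\to\infty$. Suppose first that the fault is known to be a constant bias of size at most $\bar f$ with unknown onset, so that $m_i(t)=\theta_i(t-T_i)_+$. Then $\cl C_i$ has order $\log T$. A parameter grid of mesh $T^{-2}$ gives the upper bound. The lower bound holds because the class contains a segment whose length has order $T^{3/2}$.

Suppose instead that only $m_i(0)=0$ and $|\dot m_i|\le\bar f$ are known. The unit Lipschitz class on $[0,1]$ has $L^2$ entropy of order $1/\delta$ (see, for instance, \citealp{YB99}). After rescaling, $\log\cl N_i(\delta)$ has order $\bar fT^{3/2}/\delta$, so $\cl C_i$ has order $\bar f^{2/3}T$.

By Theorem~\ref{thm:main}, the optimal costs have orders $\log T$ and $\bar f^{2/3}T$, respectively. No controller designed against all faults of a given magnitude can close this gap in its worst case.

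\subsection{A Rotating Relay}

Let $H_j$ be the graph in which follower $j$ senses the leader and every other follower senses $j$. Take $\cl H=\{H_1,\dots,H_M\}$. Every member is a spanning tree of depth at most two. The family is invariant under permutations of the followers. By averaging over them, a common diagonal Lyapunov function exists if and only if $D=I$ is one. Now
\[
v^TH_jv=\sum_{i\ne j}\Big(v_i-\frac{v_j}2\Big)^2+\frac{5-M}4\,v_j^2.
\]
For $M\le4$, the proposed scheme therefore has the centralized order of cost for all additive classes. For $M\ge5$, every modular design has unbounded cost over classes with a single possible fault per agent, however slowly the relay rotates. The centralized benchmark for these classes is at most $CM$.

\section{Conclusion}

For first-order agents with additive faults and noisy relative measurements, the optimal cost of fault-tolerant tracking on a fixed rooted graph is given, up to network constants, by the complexity \eqref{eq:complexity} of the fault classes. Under unannounced switching, local designs attain this order exactly when the graphs share a diagonal Lyapunov function. The construction places no bound on the input, and its banks can be large. Input constraints, efficient implementations, agents that are informed of topology changes, and matching lower bounds for general state-dependent faults remain open.

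\end{document}
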